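# Amalgamation descent for summed log-ratio regression of microbiome data, with a nearly matching statistical query lower bound

Claude

*Autonomous unpublished manuscript*

SUMMARY: Microbiome regression usually begins by adding sequence variants into groups fixed by a taxonomy. We study the problem of learning the groups instead, when the mean response is a bounded monotone Lipschitz function of the log-ratio of two unknown sums of taxa. The link is either known or clipped linear with unknown coefficients. Suppose that the noise has constant variance and a bounded fourth moment, and that both sums are at least $\delta$. We give a polynomial-time procedure with prediction risk $O(\{p\log(n/\delta)/n\}^{1/2})$ from $n$ samples of $p$ taxa. The distribution of the composition is otherwise arbitrary and may contain zeros. Exhaustive search over groups attains $O(p/n)$ under Gaussian noise. We prove that statistical query algorithms with polynomially many queries cannot improve on $(p/n)^{1/2}$ by any power of $p$, when $n\ge p$ is polynomial in $p$ and $\delta=n^{-4}$. For binary outcomes in the same regime, such algorithms attain no polynomial rate at all. Under the first set of assumptions, the procedure also selects taxa with finite-sample false discovery rate (FDR) control.

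KEY WORDS: Amalgamation; Compositional data; FDR control; Log-contrast model; Microbiome; Statistical–computational gap.

## 1. Introduction

The log-contrast model of Aitchison and Bacon-Shone (1984) is the standard tool for relating a response to a microbial composition. Srinivasan, Xue and Zhan (2021) combined it with best-subset screening and knockoffs to select taxa with FDR control. In their application, 7000 operational taxonomic units were first added into 303 genera. Because the logarithm of a sum is not a log-contrast of its terms, this step determines which effects the model can express. If a response is driven by the total abundance of a few species from different genera, then in general the model is wrong at every taxonomic level. Their analysis also replaces zeros by pseudo-counts, and their screening guarantee needs an eigenvalue condition and the solution of an NP-hard problem.

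Existing ways of letting the data choose the groups are of two kinds. The first restricts aggregation to a given tree (Bien et al., 2021; Li, Li and Chen, 2023; Manage, Wang and Wells, 2026). The second searches over arbitrary groups, called amalgamations (Greenacre, 2020; Quinn and Erb, 2020; Gordon-Rodriguez, Quinn and Cunningham, 2022; Schmitt et al., 2026). Its basic object is the *summed log-ratio*, the logarithm of one group total divided by another. A summed log-ratio is scale invariant and stays defined when individual taxa are absent. It is fitted by stepwise search, genetic algorithms or nonconvex relaxations. To our knowledge, none of these has a polynomial-time risk guarantee for general compositions.

There are two obstacles. The least squares criterion is not convex in the group weights. In addition, group totals vary over orders of magnitude between subjects, so clearing the denominator gives almost no weight to subjects in whom the groups are rare.

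This paper determines, up to subpolynomial factors and within the statistical query (SQ) model, how well a summed log-ratio can be learned efficiently. There are three contributions.

First, we introduce amalgamation descent. It needs no condition on the correlations between taxa, and its risk depends only logarithmically on the smallest group total $\delta$. It does need constant noise variance.

Second, we prove SQ lower bounds. They show that the square-root rate of the procedure is essentially optimal, and that the variance assumption cannot simply be dropped. For $p\le n\le p^c$ and $\delta=n^{-4}$, the worst-case risks are as follows.

| Outcome | Exhaustive search | Best SQ algorithm with polynomially many queries |
|---|---|---|
| Gaussian | $O(p/n)$ | $(p/n)^{1/2}$, up to a factor $p^{\gamma}$ for any fixed $\gamma>0$ |
| Binary logistic | $O(p/n)$ | at least $(\log p)^{-O(1)}$ |

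Third, we turn the procedure into a selection rule with finite-sample FDR control that needs no model for the composition. Bhaduri, Ma and Janson (2025) give a complementary approach based on conditional independence tests.

Several ingredients are borrowed. The update has the form of mirror descent with a logarithmic barrier (Bauschke, Bolte and Teboulle, 2017; Luo, Wei and Zheng, 2018). Using monotonicity of the link in place of convexity follows Kakade et al. (2011). The new element is a squared-residual term that makes every subject count equally. The lower bound uses the polynomial growth argument of Beigel (1994) and a planted distribution with uniform low-order marginals, as in Feldman, Perkins and Vempala (2018). The closest lower bounds are those of Feldman (2008) for correlational queries and Chen et al. (2020) for halfspaces with adversarial noise rates. Here all statistical queries are allowed, and the model is exactly specified.

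Section 2 describes the method, Section 3 states its properties, and Section 4 discusses its scope. All proofs are in the Supporting Information. The paper is theoretical and reports no numerical study.

## 2. Amalgamation Descent

### 2.1 Summed Log-Ratio Model

We observe independent copies of $(X,Y)$, where $X\in[0,1]^p$ sums to one and $p\ge2$. For nonnegative vectors $a,b$ write $\ell_{a,b}(x)=\log(a'x/b'x)$. The model is
$$Y=F^*(X)+\varepsilon,\qquad F^*(X)=g^*\{\ell^*(X)\},\qquad \ell^*=\ell_{a^*,b^*}.\tag{1}$$
When $a^*$ and $b^*$ are the indicators of groups $A$ and $B$, we have $\ell^*=\log\{X(A)/X(B)\}$, where $X(A)=\sum_{j\in A}X_j$. General weights allow for unequal potency or detection efficiency among taxa.

A *link* is a nondecreasing 1-Lipschitz function from $\mathbb R$ to $[-1,1]$. A link is *linear* if it is $\alpha+\beta u$ clipped to $[-1,1]$, with $0\le\beta\le1$. After a change of units for $Y$, and an exchange of the groups if needed, this covers every linear summed log-ratio model with bounded mean. The risk of a predictor $F$ is $\mathcal R(F)=E\{F(X)-F^*(X)\}^2$, where $X$ is a new observation.

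### 2.2 Descent Procedure

---

**Algorithm 1** Amalgamation Descent

**Input:** data $(X_t,Y_t)_{t\le n}$, link $g$, variance $v\in[0,2]$, step size $\eta\in(0,1/3]$.

**Procedure:**

1. Set $a=b=(1,\dots,1)$.
2. For $t=1,\dots,n$:
   - (a) Record $F_t=g\circ\ell_{a,b}$ and compute $R=F_t(X_t)-Y_t$.
   - (b) Set $\xi^\pm=\pm R+(R^2-v)/4$.
   - (c) Update all coordinates simultaneously:
$$\frac1{a_j}\leftarrow\frac1{a_j}+\eta\,\xi^+\frac{X_{tj}}{a'X_t},\qquad \frac1{b_j}\leftarrow\frac1{b_j}+\eta\,\xi^-\frac{X_{tj}}{b'X_t}.$$

**Output:** $\hat F$, chosen uniformly at random from $F_1,\dots,F_n$, and $\Psi=-\sum_j\log(a_jb_j)$ at the final weights.

---

Since $\xi^\pm=(1\pm R/2)^2-1-v/4\ge-3/2$, the weights stay positive. A run takes $O(np)$ operations, and $\hat F$ is itself of the form (1), with real weights.

The term $\pm R$ corrects the balance between the two groups. The term $(R^2-v)/4$ lowers the weights of the taxa that dominate a badly predicted subject, in both groups at once. The statistic $\Psi$ therefore accumulates lack of fit.

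Now suppose that the link is linear, and that it and the noise variance are unknown. Given a lower bound $\delta$ on both group totals, let $\mathcal I=[-\log(1/\delta),\log(1/\delta)]$ and
$$D_0=2p\log(1+4n/\delta).$$
A grid over $|\alpha|\le1+\log(1/\delta)$ and $\beta\in[0,1]$ gives a set $\mathcal G$ of $O[n^2\{1+\log(1/\delta)\}^2]$ links that approximates every linear link within $1/n$ on $\mathcal I$. Run Algorithm 1 with $\eta=(D_0/n)^{1/2}/8$ for each $g\in\mathcal G$ and each $v\in\{0,1/n,\dots,2\}$. The *tuned estimator* is the output with the smallest squared error on a second batch of $n$ observations.

### 2.3 Controlled Variable Selection

Taxon $j$ is null if $a_j^*=b_j^*=0$. Let $X^{(j)}$ be obtained by setting $X_j$ to zero and renormalizing. If $X_j=1$, let $X^{(j)}$ be uniform on the other taxa. Removing a null taxon leaves model (1) intact, which suggests a leave-one-covariate-out test (compare Lei et al., 2018).

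For a target level $q\in(0,1)$, put
$$L=\log\{2p(1+4n/\delta)/q\},\qquad\lambda_n=(pL/n)^{1/2}.$$
We use four independent batches of size $n$.

1. Compute the tuned estimator from the first two batches.
2. Add $11\{2/(qn)\}^{1/2}$ to its mean squared residual on the third batch. Let $v$ be the smaller of this number and 2.
3. On the fourth batch, run Algorithm 1 on $(X^{(j)},Y)$ with this $v$ and $\eta=\lambda_n/3$, for every $j$ and every $g\in\mathcal G$. Call the resulting statistics $\Psi^{(j,g)}$.
4. Select $\hat S=\{j:\min_{g\in\mathcal G}\Psi^{(j,g)}\ge2pL\}$.

If the link is known, take $\mathcal G=\{g^*\}$ here and in Section 2.2.

## 3. Theoretical Properties

### 3.1 Theoretical Properties of Amalgamation Descent

ASSUMPTION 1: $a^*,b^*\in[0,1]^p$, and $a^{*\prime}X\ge\delta$ and $b^{*\prime}X\ge\delta$ almost surely, for some $\delta>0$.

ASSUMPTION 2: $g^*$ is a link.

ASSUMPTION 3: $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=\sigma^2$ and $E\varepsilon^4\le3$.

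Assumption 1 is the only condition on the design. For observed read proportions and unweighted groups, it holds with $1/\delta$ equal to the largest library size, provided each group has at least one read in every sample.

Let $s=\|a^*\|_1+\|b^*\|_1$. Let $a_t,b_t$ be the weights after step $t$, and let $E_t$ denote expectation given the first $t$ observations. The analysis compares two potentials,
$$\Phi_t=\sum_j\Big(\frac{a_j^*}{a_{tj}}+\frac{b_j^*}{b_{tj}}\Big),\qquad\Psi_t=-\sum_j\log(a_{tj}b_{tj}).$$
The first lemma says that the weights cannot fall far when the model is correct.

LEMMA 1: *Let Assumptions 1–3 hold, let $v\ge\sigma^2$, and let $|g-g^*|\le\zeta$ on $\mathcal I$. Then $E_{t-1}\Phi_t\le(1+2\eta\zeta)\Phi_{t-1}$. If $\zeta\le1/n$, then $E(1/a_{nj})$ and $E(1/b_{nj})$ are at most $1+2ns\,E(X_j)/\delta$.*

The second says that they must fall as long as predictions are poor.

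LEMMA 2: *Let Assumptions 2 and 3 hold. For any input link, any $v\in[0,2]$ and any $\eta\le1/3$,*
$$E_{t-1}\exp\{-(\Psi_t-\Psi_{t-1})/2\}\le\exp\big[-\eta\{\mathcal R(F_t)+\sigma^2-v\}/4+28\eta^2\big].$$
*This remains true if the algorithm receives $X^{(j)}$ in place of $X$.*

Define the effective dimension
$$D=2\sum_j\log\{1+2ns\,E(X_j)/\delta\}.$$
Concavity and $s\le2p$ give $D\le D_0$. Taxa with mean abundance far below $\delta/(ns)$ contribute little to $D$.

THEOREM 1: *Let Assumptions 1–3 hold.*

*(a) If $g=g^*$, $v=\sigma^2$, $D\le\bar D\le n$ and $\eta=(\bar D/n)^{1/2}/8$, then*
$$E\,\mathcal R(\hat F)\le30\,(\bar D/n)^{1/2}.$$

*(b) If $g^*$ is known or linear, $\sigma^2$ is unknown and $D_0\le n$, then the tuned estimator has expected risk at most $C(D_0/n)^{1/2}$ for a universal constant $C$. It takes time polynomial in $n$, $p$ and $\log(1/\delta)$.*

REMARK 1: In case (a), $\Phi_t$ is a nonnegative supermartingale with $\Phi_0=s$. For unweighted groups, Ville's inequality shows that with probability at least $1-q$ every true member keeps a weight above $q/s$ at all times. This is a finite-sample sure screening property with no signal strength condition. We make no claim about how many other taxa fall below that threshold.

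Without constant variance, an adaptation of exponentiated gradient descent (Kivinen and Warmuth, 1997) still works, at a cost polynomial in $1/\delta$. It covers binary outcomes and allows $p\gg n$.

PROPOSITION 1: *Let Assumptions 1 and 2 hold with $g^*$ known, and suppose only that $E(\varepsilon\mid X)=0$ and $E\varepsilon^2\le2$. An $O(np)$ procedure has expected risk at most $14(s/\delta)\{\log(2p)/n\}^{1/2}$.*

### 3.2 Computational Limits

An *SQ algorithm with sample size $n$* (Kearns, 1998) adaptively chooses functions $\phi(X,Y)\in[0,1]$. For each, an oracle returns some number within
$$(E\phi/n)^{1/2}+1/n$$
of $E\phi$, which is the order of accuracy of an average of $n$ observations. Up to constants, this is the VSTAT oracle of Feldman et al. (2017). The algorithm may randomize, compute without limit between queries, and output any predictor.

Consider all distributions of $X$ and all disjoint groups $A,B$ such that $X(A),X(B)\ge n^{-4}$ and $|\ell^*|\le1$ almost surely. They define two classes of models.

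- $\mathcal P_G$: $Y=\log\{X(A)/X(B)\}+\varepsilon$, with independent $\varepsilon\sim N(0,1)$.
- $\mathcal P_B$: $Y\in\{-1,1\}$, with $P(Y=1\mid X)=X(A)/\{X(A)+X(B)\}$.

The class $\mathcal P_G$ satisfies Assumptions 1–3. The class $\mathcal P_B$ is logistic regression on the summed log-ratio, with $F^*=\tanh(\ell^*/2)$.

The lower bounds rest on a ratio that has substantial variance but almost no low-order correlations. Write $\chi_I(u)=(-1)^{\sum_{r\in I}u_r}$.

LEMMA 3: *Fix an integer $d\ge1$. For all large $n$ there are $m=O(\log n)$, positive weights $\kappa_1,\dots,\kappa_m$ with sum $O(n^3)$, values $\theta_r\in\{-1,0,1\}$, and a distribution $M$ on $\{0,1\}^m$ such that the function*
$$\varphi(u)=\frac{1+\sum_r\theta_r\kappa_ru_r}{1+\sum_r\kappa_ru_r}$$
*and $M$ satisfy:*

*(i) $E_M\chi_I=0$ for $1\le|I|\le d$;*

*(ii) $|E_M\varphi\chi_I|\le1/n$ for $|I|\le d$;*

*(iii) $E_M\varphi^2\ge c_d(\log n)^{-d}$.*

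*The constant $c_d>0$ and the implied constants depend only on $d$.*

THEOREM 2: *Fix $c\ge1$ and $\gamma\in(0,1)$, and let $p\to\infty$ with $p\le n\le p^c$.*

*(a) On both $\mathcal P_G$ and $\mathcal P_B$, maximum likelihood over all pairs of disjoint groups has expected risk at most $16(1+p\log3)/n$.*

*(b) For every SQ algorithm with sample size $n$ and at most $p^c$ queries, there are a model in $\mathcal P_G$ and a valid oracle for which, with probability $1-o(1)$,*
$$\mathcal R(\hat F)\ge p^{-\gamma}(p/n)^{1/2}.$$

*(c) The same holds on $\mathcal P_B$ with the bound $\mathcal R(\hat F)\ge(\log p)^{-C}$, where $C$ depends only on $c$. The groups can be taken to have $O(\log p)$ members.*

*(d) An SQ version of Algorithm 1 with $4p^3n^2$ queries has risk $O\{(p/n)^{1/2}\log n\}$ on $\mathcal P_G$, for every valid oracle.*

Parts (b) and (d) identify the exponent of the best SQ rate, and part (a) shows that the loss is computational. Part (c) separates the two outcome types. For a Gaussian outcome, the required sample size grows with $\log(1/\delta)$. For a binary outcome, SQ algorithms still fail at sample size $\delta^{-1/4}$, so some power of $1/\delta$, as in Proposition 1, is unavoidable for them.

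REMARK 2: Kearns and Schapire (1994) learn probabilistic decision lists whose probabilities satisfy a monotonicity restriction. The proof of (c) shows that SQ algorithms with polynomial sample size and polynomially many queries cannot learn unrestricted lists, even with probabilities in $\{0,1/2,1\}$. See the end of Section S.4.

### 3.3 FDR Control Properties

Let $\Delta_j$ be the infimum of the risk of $g\{\ell_{a,b}(X^{(j)})\}$ over $g\in\mathcal G$ and positive $a,b$. It measures how much predictive accuracy is lost without taxon $j$.

THEOREM 3: *Let Assumptions 1–3 hold, let $g^*$ be known or linear, and let $2pL\le n$. The rule of Section 2.3 satisfies*
$$\mathrm{FDR}\le P(\hat S\text{ contains a null taxon})\le q.$$
*There is a constant $C_q$, depending only on $q$, such that for every $t\ge1$, with probability at least $1-1/t-1/n$, the set $\hat S$ contains every taxon with $\Delta_j\ge C_q\,t\,\lambda_n$.*

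The error guarantee is unconditional. It does not depend on the success of a screening step.

## 4. Discussion

Under constant noise variance, a log-ratio of two unknown sums can be learned in polynomial time without eigenvalue conditions or pseudo-counts. The proofs also explain the rate. On unfavourable designs, a prediction error of size $\tau$ has almost no effect on low-order correlations with the residual. It still changes the residual variance, but only by order $\tau^2$. Amalgamation descent uses this second signal. A binary outcome does not provide it, because its variance is determined by its mean.

The method extends to log-contrasts of several unknown amalgamations with integer coefficients. Suppose $\ell^*=\sum_ik_i\log(a_i'X)$, where $a_i\in[0,1]^p$, each $a_i'X\ge\delta$, the integers $k_i$ sum to zero, and the positive ones sum to $h$. Then $\ell^*$ is a single summed log-ratio of the composition $X^{\otimes h}$. Theorem 1 applies with $p^h$ and $\delta^h$ in place of $p$ and $\delta$. Arbitrary real coefficients for three or more groups are not covered.

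Three further limits should be noted. Theorem 1 is informative only when $n$ exceeds the effective dimension, and Theorem 3 needs $n$ larger than $p$ by a logarithmic factor. We do not claim that the detection threshold in Theorem 3 is optimal. Finally, the lower bounds concern SQ algorithms on worst-case designs, and they do not exclude other algorithms or faster rates on favourable designs.

## 5. Supporting Information

### S.1 Proofs of Lemmas 1 and 2 and Theorem 1

For any link $g$, the difference $e_0=g(u)-g(\tilde u)$ has the sign of $u-\tilde u$ and satisfies $|e_0|\le\min(2,|u-\tilde u|)$. Since $\tanh(x/2)\ge x/4$ on $[0,2]$,
$$e_0\tanh\{(u-\tilde u)/2\}\ge e_0^2/4.\tag{S1}$$

Fix a step, with current weights $a,b$ and new observation $(X,Y)$. Put $\ell=\ell_{a,b}(X)$ and $e=g(\ell)-F^*(X)\in[-2,2]$, so that $R=e-\varepsilon$. The shares $w_j^+=a_jX_j/a'X$ and $w_j^-=b_jX_j/b'X$ each sum to one over $j$. The update multiplies $1/a_j$ by $1+\eta\xi^+w_j^+$ and $1/b_j$ by $1+\eta\xi^-w_j^-$.

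*Proof of Lemma 1.* Let $r^+=a^{*\prime}X/a'X=\sum_jw_j^+a_j^*/a_j$, and define $r^-$ likewise from $b^*$ and $b$. Then
$$\Phi_t-\Phi_{t-1}=\eta(\xi^+r^++\xi^-r^-),\qquad r^++r^-\le\Phi_{t-1},\qquad r^-/r^+=\exp(\ell-\ell^*).$$
Put $e_0=g(\ell)-g(\ell^*)$. Since $\ell^*\in\mathcal I$, we have $|e-e_0|\le\zeta$. The functions $\pm x+x^2/4$ are 2-Lipschitz on $[-2,2]$, and $v\ge\sigma^2$, so
$$E_{t-1}(\xi^\pm\mid X)\le\pm e+e^2/4\le\pm e_0+e_0^2/4+2\zeta.$$
Therefore
$$E_{t-1}(\Phi_t-\Phi_{t-1}\mid X)\le\eta(r^++r^-)\Big\{-e_0\tanh\frac{\ell-\ell^*}2+\frac{e_0^2}4+2\zeta\Big\}\le2\eta\zeta\Phi_{t-1},\tag{S2}$$
where the last step uses (S1).

If $\zeta\le1/n$, this gives $E\Phi_t\le s\exp(2/3)\le2s$ for $t\le n$. Also $E_{t-1}(\xi^+\mid X)\le3$ and $1/a'X\le\Phi_{t-1}/\delta$. The expected increment of $1/a_j$ is thus at most $3\eta\,E(\Phi_{t-1})E(X_j)/\delta\le2sE(X_j)/\delta$. Summing over $t$ proves the claim for $a$, and the argument for $b$ is the same. ∎

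*Proof of Lemma 2.* Let $x^\pm=\eta\xi^\pm\ge-1/2$. Concavity gives $\log(1+wx)\ge w\log(1+x)$ for $w\in[0,1]$. Hence
$$\Psi_t-\Psi_{t-1}\ge\log(1+x^+)+\log(1+x^-).$$
By the arithmetic–geometric mean inequality and $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
$$\exp\{-(\Psi_t-\Psi_{t-1})/2\}\le1-\frac\eta4(R^2-v)+\eta^2\Big\{2R^2+\frac{(R^2-v)^2}8\Big\}.$$
We have $E_{t-1}R^2=\mathcal R(F_t)+\sigma^2\le6$ and $E_{t-1}R^4\le(2+3^{1/4})^4\le121$. The term in braces therefore has expectation at most $12+125/8\le28$. Now use $1+x\le\exp(x)$. The only property of $F_t$ that was used is that it is a function of $X$ bounded by one, so the argument also applies to runs on $X^{(j)}$. ∎

*Proof of Theorem 1.* Suppose $v\ge\sigma^2$ and $\zeta\le1/n$. Lemma 1 and Jensen's inequality give $E\Psi_n\le D$. Lemma 2 and Jensen's inequality give
$$E\Psi_n\ge\frac\eta2\sum_{t=1}^n\{E\mathcal R(F_t)+\sigma^2-v\}-56n\eta^2.$$
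Hence
$$E\,\mathcal R(\hat F)\le v-\sigma^2+\frac{2D}{\eta n}+112\eta,\tag{S3}$$
which proves (a).

For (b), inequality (S3) shows that one fixed grid point yields expected risk at most $1/n+30(D_0/n)^{1/2}$. Condition on the first batch. For each candidate $F$, the excess loss $\{F(X)-Y\}^2-\varepsilon^2$ has mean $\mathcal R(F)$ and absolute value at most $4+4|\varepsilon|$. The logarithm of the number of candidates is $O(D_0)$. Symmetrization and the maximal inequality for Rademacher sums bound the expected largest deviation of the validation averages by $O\{(D_0/n)^{1/2}\}$. Choosing the empirical minimizer adds at most twice this amount. ∎

### S.2 Proof of Proposition 1

Keep $\vartheta=(a,b)$ in the probability simplex of $\mathbb R^{2p}$, starting from the uniform vector. At each step put $R=g^*\{\ell_{a,b}(X)\}-Y$ and
$$\omega=\frac{a'X}{(a+b)'X},\qquad G=R\,\big((1-\omega)X,\ -\omega X\big).$$
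Multiply $\vartheta$ coordinatewise by $\exp(-\eta G)$ and renormalize. The exponential weights inequality states that, for every $\vartheta^*$ in the simplex,
$$\sum_tG_t'(\vartheta_t-\vartheta^*)\le\frac{\log(2p)}\eta+\frac\eta2\sum_t\|G_t\|_\infty^2.$$
Here $G'\vartheta=0$ and $E\|G\|_\infty^2\le6$. Take $\vartheta^*=(a^*,b^*)/s$ and put $e=g^*(\ell)-g^*(\ell^*)$. By (S1),
$$-E_{t-1}(G'\vartheta^*\mid X)=\frac es\{\omega\,b^{*\prime}X+(1-\omega)a^{*\prime}X\}\tanh\frac{\ell-\ell^*}2\ge\frac{\delta e^2}{4s}.$$
With $\eta=\{\log(2p)/(3n)\}^{1/2}$, a uniformly chosen iterate has expected risk at most $8\sqrt3\,(s/\delta)\{\log(2p)/n\}^{1/2}$. ∎

### S.3 Proof of Lemma 3

Set $T=25d^4$ and $K=4T$. Let $k$ be the least integer with $K^{k/2}\ge n$.

*Step 1: an alternating ratio.* Write $z=(z_1,\dots,z_k)$ with $z_l\in\{0,1\}^T$, and let $|z_l|$ count the ones in block $l$. Let $l(z)$ be the index of the last nonzero block, with $l(0)=0$. Put $h(z)=(-1)^{l(z)}$ and
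$$P(z)=1+\sum_l(-K)^l|z_l|,\qquad Q(z)=1+\sum_lK^l|z_l|,\qquad\psi=P/Q.$$
The terms before block $l$ total at most $TK^l/(K-1)\le K^l/3$ in absolute value. Hence $1/2\le h\psi\le1$.

*Step 2: removing low-order correlations.* This step is the argument of Beigel (1994). Let $f$ be a polynomial of degree at most $d$ with $hf\ge f_0>0$ on the cube. We show by induction that for each $l\le k$ there is a $z$ with $l(z)=l$ and $|f(z)|\ge f_0K^{l/2}$. For $l=0$, take $z=0$.

Given such a $z$ with $l<k$, average $(-1)^{l+1}f$ over all ways of switching on $t$ bits of block $l+1$. The result is a polynomial $\varrho(t)$ of degree at most $d$. It satisfies $\varrho(0)=-|f(z)|$, and $\varrho(t)>0$ for $t=1,\dots,T$.

Let $U$ be the maximum of $|\varrho|$ on $\{0,\dots,T\}$ and $V$ the maximum of $|\varrho'|$ on $[0,T]$. Then $V\ge\varrho(1)-\varrho(0)\ge|f(z)|$. Since $|\varrho|\le U+V/2$ on $[0,T]$, Markov's inequality for polynomials gives $V\le(2d^2/T)(U+V/2)$. Thus
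$$U\ge\frac{T-d^2}{2d^2}\,V\ge K^{1/2}|f(z)|.$$
The maximum $U$ must be attained at some $t\ge1$. One of the points averaged there completes the induction.

Consequently, every $f$ of degree at most $d$ with $|f|\le1$ has $\min hf\le1/n$. By the minimax theorem, there is a distribution $\mu$ with $|E_\mu hf|\le1/n$ for all such $f$. Let $\tilde\mu$ be proportional to $\mu/|\psi|$. Its normalizing constant is at least one, so
$$|E_{\tilde\mu}\psi\chi_I|\le1/n\qquad(|I|\le d).\tag{S4}$$

*Step 3: hiding $\tilde\mu$.* Let $m_0=kT$. We use a standard construction of $d$-wise uniform bits (see Alon, Babai and Itai, 1986). Take a field of characteristic two whose size lies in $[m_0,2m_0)$. Evaluate a uniformly random polynomial of degree less than $d$ at $m_0$ distinct points, and map each value to a bit by a fixed nonzero linear functional. Then flip each bit independently with probability $1/m_0$. The flips serve only to remove exact parity relations.

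The resulting vector $y\in\{0,1\}^{m_0}$ has uniform marginals on every set of at most $d$ coordinates, and $P(y=0)\ge(2m_0)^{-d}/4$.

Draw $\tilde z\sim\tilde\mu$ independently and set $z=\tilde z\oplus y$. Draw $\omega\in\{0,1\}^{d+1}$ uniformly among vectors of even parity if $y=0$, and of odd parity otherwise. Let $M$ be the law of $u=(z,\omega)$, so $m=m_0+d+1$. Any $d$ bits of $\omega$ are uniform and independent of $z$, and any $d$ bits of $z$ are uniform. This proves (i).

Put $H=n\max Q=O(n^3)$ and
$$\varphi(u)=\frac{P(z)}{Q(z)+H|\omega|},$$
which has the required form. If $\omega\ne0$, then $|\varphi|\le1/n$. Given $\omega=0$, we have $y=0$, so $z\sim\tilde\mu$ and $\varphi=\psi(z)$. Together with (S4), these two facts give (ii). Finally,
$$E_M\varphi^2\ge P(\omega=0)/4\ge(4m_0)^{-d}/16,$$
which gives (iii). ∎

### S.4 Proof of Theorem 2

*Part (a).* There are at most $3^p$ candidate mean functions. Clip them to $[-1,1]$, and set them to zero where they are undefined. If two conditional means differ by $e\in[-2,2]$, the Hellinger affinity of the response distributions is $\exp(-e^2/8)$ in the Gaussian case and at most $1-e^2/8$ in the binary case. Both are at most $1-e^2/16$.

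By Markov's inequality for the square root of the likelihood ratio, a candidate with risk above $t$ has likelihood at least that of the truth with probability at most $\exp(-nt/16)$. Hence $P\{\mathcal R(\hat F)>t\}\le\min\{1,3^p\exp(-nt/16)\}$. Integrating over $t$ gives (a).

*Parts (b) and (c).* For (c), take $\gamma=1/2$. Put $d=\lceil8c/\gamma\rceil$ and $N=\lceil p^\gamma\rceil$, and apply Lemma 3. Define
$$J=\Big\lfloor\frac p{2mN+2}\Big\rfloor,\quad\tau^2=\frac{(J/n)^{1/2}}{(\log n)^{d+4}}\quad\text{for (b)},\qquad J=1,\quad\tau=\frac14\quad\text{for (c)}.$$
All statements below are for sufficiently large $p$.

*The models.* There are $J$ community types. Each type has its own pair of taxa for every cell of an $m\times N$ array, and one baseline pair. Any remaining taxa are always absent. Type $i$ has a secret $\pi^i\in\{1,\dots,N\}^m$, which marks one cell in each row.

To generate a subject, draw a uniform type $i$ and a binary array $Z$. The marked entries $u=(Z_{r,\pi_r^i})_{r\le m}$ have law $M$, and the other entries are independent fair bits. The pair in cell $(r,j)$ has abundances $\kappa_r(1\pm\tau\theta_r)Z_{rj}$, and the baseline pair has abundances $1\pm\tau$. Taxa of other types are absent. Normalizing gives $X$, which is a function of $(i,Z)$ that does not involve the secrets.

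Let $A$ contain the plus taxa of all marked and baseline pairs, and let $B$ contain their minus partners. Then
$$\frac{X(A)}{X(B)}=\frac{1+\tau\varphi(u)}{1-\tau\varphi(u)}.$$
Before normalization, both group totals are at least $3/4$ and the overall total is $O(Nn^3)=o(n^4)$. Also $|\ell^*|\le1$. So these models belong to the required classes, and in case (c) each group has $m+1=O(\log p)$ members. Write $P_\pi$ for expectation under the model with secrets $\pi$. We draw the secrets independently and uniformly.

*Expansion of a query.* Fix a query and regard it as a function $\phi(i,Z,y)$. Setting it to zero for $|y|>\log n$ lowers every $P_\pi\phi$ by at most $n^{-2}$. Denote the truncated query by $\phi^\circ$.

Let $\nu$ be $N(0,1)$ in case (b) and uniform on $\{-1,1\}$ in case (c). Let $\Lambda(u,y)$ be the conditional density of $Y$ with respect to $\nu$. For $|y|\le\log n$,
$$\Lambda=\exp(y\ell^*-\ell^{*2}/2)=1+2\tau y\varphi+O(\tau^2\log^2n)\quad\text{in (b)},\qquad\Lambda=1+\tau y\varphi\quad\text{in (c)}.$$
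Put $c_I(y)=E_M\{\Lambda(u,y)\chi_I(u)\}$. For $|y|\le\log n$, we have $|c_I(y)|\le3$ for every $I$. There are at most $(m+1)^d$ sets of size at most $d$, so Lemma 3(i), Lemma 3(ii) and the choice of $\tau$ give
$$\sum_{|I|\le d}\big|c_I(y)-1\{I=\emptyset\}\big|\le\epsilon:=\frac{(J/n)^{1/2}}{\log n}\le\frac12.\tag{S5}$$

Let $E_0$ denote expectation over a uniform binary array, and define
$$\phi_{i,I}(\pi^i,y)=E_0\Big\{\phi^\circ(i,Z,y)\prod_{r\in I}(-1)^{Z_{r,\pi_r^i}}\Big\}.$$
The density of $(u,y)$ with respect to the uniform law times $\nu$ is $\sum_Ic_I(y)\chi_I(u)$. Therefore
$$P_\pi\phi^\circ=\frac1J\sum_i\sum_I\int c_I(y)\,\phi_{i,I}(\pi^i,y)\,d\nu(y)=S_{\rm low}+S_{\rm high},$$
where $S_{\rm low}$ collects the terms with $|I|\le d$.

*High-order terms.* For fixed $I$, the $N^{|I|}$ choices of marked cells give distinct orthonormal characters. Bessel's inequality gives $E_\pi\phi_{i,I}^2\le N^{-|I|}$. Hence
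$$E_\pi|S_{\rm high}|\le3\sum_{j>d}(m/N^{1/2})^j\le N^{-d/2}\le p^{-4c}.\tag{S6}$$
So $|S_{\rm high}|\le n^{-2}$, except with probability at most $p^{-2c}$.

*Low-order terms.* Put $\bar\phi_i=\int E_0\phi^\circ(i,Z,y)\,d\nu(y)\in[0,1]$ and $\bar\phi=J^{-1}\sum_i\bar\phi_i$. The quantity $S_{\rm low}$ is an average of $J$ independent terms. Since $|\phi_{i,I}|\le E_0\phi^\circ$, (S5) shows that the $i$th term lies in $[(1-\epsilon)\bar\phi_i,(1+\epsilon)\bar\phi_i]$. In particular $S_{\rm low}\ge\bar\phi/2$. Hoeffding's inequality and $\sum_i\bar\phi_i^2\le J\bar\phi$ give
$$P\Big\{|S_{\rm low}-E_\pi S_{\rm low}|>\tfrac12(\bar\phi/n)^{1/2}\Big\}\le2\exp\Big(-\frac J{8n\epsilon^2}\Big)=2\exp\Big(-\frac{\log^2n}8\Big).$$

Outside the two exceptional events, $\bar\phi\le2P_\pi\phi+2n^{-2}$, and so
$$|P_\pi\phi-E_\pi S_{\rm low}|\le\tfrac12(\bar\phi/n)^{1/2}+2n^{-2}\le(P_\pi\phi/n)^{1/2}+1/n.$$
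Thus the reference answer $E_\pi S_{\rm low}$, which does not depend on the secrets, is a permitted answer.

*The oracle.* Let the oracle return the reference answer whenever it is permitted, and the exact mean otherwise. Fix the internal randomness of the algorithm and run it on reference answers. This determines at most $p^c$ queries and an output $\hat F$, none of which depend on $\pi$. By a union bound, the actual run coincides with this run with probability $1-o(1)$ over $\pi$.

*The risk.* Clip $\hat F$ to $[-1,1]$, which cannot increase its risk. Expand $P_\pi(\hat F\varphi)$ as above, now with coefficients $E_M\varphi\chi_I\in[-1,1]$. By Lemma 3(ii), the low-order terms total at most $(m+1)^d/n$. By the argument for (S6), the high-order terms total at most $n^{-2}$ with probability $1-o(1)$.

The true mean is $F^*=2\,\mathrm{artanh}(\tau\varphi)$ in (b) and $F^*=\tau\varphi$ in (c). In both cases $F^*\varphi\ge\tau\varphi^2$. The Cauchy–Schwarz inequality gives
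$$\{\mathcal R(\hat F)\,E_M\varphi^2\}^{1/2}\ge P_\pi\{(F^*-\hat F)\varphi\}\ge\tau E_M\varphi^2-\frac{2(m+1)^d}n\ge\frac\tau2E_M\varphi^2.$$
The last step uses Lemma 3(iii) and $\tau\ge n^{-1/3}$. Hence
$$\mathcal R(\hat F)\ge c_d\,\tau^2(\log n)^{-d}/4.$$
In (b), $J$ is at least of order $p^{1-\gamma}/\log n$, so this exceeds $p^{-\gamma}(p/n)^{1/2}$. In (c), it exceeds $(\log p)^{-d-1}$. The failure probability is $o(1)$ jointly over the secrets and the internal randomness. It is therefore $o(1)$ for some fixed choice of secrets.

*Part (d).* Use the true link and $v=1$, and start from $a=b=(1,\dots,1)$. At the current weights, let $\mu_j^\pm=E(w_j^\pm\xi^\pm)\in[-3/2,3]$. These $2p$ numbers sum to half the current risk.

Choose $H=O(\log n)$ so that $E\{(\xi^\pm+2-H)_+\mid X\}\le1/n$. Query $w_j^\pm$ and $w_j^\pm\min(\xi^\pm+2,H)/H$. Both take values in $[0,1]$ and have mean at most $Ew_j^\pm$. Each answer confines the corresponding mean to a computable interval of length $O\{(Ew_j^\pm/n)^{1/2}+1/n\}$. We can therefore compute lower bounds $\hat\mu_j^\pm\in[-3/2,\mu_j^\pm]$ whose total shortfall is $O\{(p/n)^{1/2}\log n\}$, by the Cauchy–Schwarz inequality and $p\le n$.

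Multiply $1/a_j$ by $1+\eta\hat\mu_j^+$ and $1/b_j$ by $1+\eta\hat\mu_j^-$, with $\eta=1/(pn)$. Repeat for $p^2n^2$ steps.

Because $\hat\mu_j^\pm\le\mu_j^\pm$, the calculation (S2) shows that $\Phi$ never increases. Each reciprocal weight then grows by at most $3\eta sn^4$ per step, so the final $\Psi$ is $O(p\log n)$. On the other hand, $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ shows that step $t$ raises $\Psi$ by at least
$$\eta\big[\mathcal R(F_t)/2-O\{(p/n)^{1/2}\log n\}\big]-18p\eta^2.$$
Summing over the steps bounds the average risk by $O\{(p/n)^{1/2}\log n\}$. By convexity, the average of the predictors obeys the same bound. ∎

*Proof of Remark 2.* In Section S.3, use $\mu$ in place of $\tilde\mu$ and take $\varphi=h(z)1\{\omega=0\}$. Properties (i)–(iii) still hold. The conditional probability $P(Y=1\mid Z)=(1+\varphi)/2$ is a decision list in the marked bits, with values in $\{0,1/2,1\}$. The query and risk arguments for (c) apply unchanged with $\tau=1$ and covariates $Z$. ∎

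### S.5 Proof of Theorem 3

Given the tuned estimator, a squared residual on the third batch has mean at least $\sigma^2$ and variance at most 121. Since $\sigma^2\le\sqrt3<2$, Chebyshev's inequality gives $P(v<\sigma^2)\le q/2$.

Condition on the first three batches, and suppose $v\ge\sigma^2$. If $j$ is null, then $X_j<1$ almost surely. The pair $(X^{(j)},Y)$ satisfies Assumptions 1–3 with the same $\delta$, because renormalization preserves $\ell^*$ and cannot decrease either total. Choose $g\in\mathcal G$ within $1/n$ of $g^*$ on $\mathcal I$. The arithmetic–geometric mean inequality and Lemma 1 give
$$E\exp\{\Psi^{(j,g)}/(2p)\}\le\frac1{2p}\sum_kE\Big(\frac1{a_{nk}}+\frac1{b_{nk}}\Big)\le1+\frac{4n}\delta.$$
Thus $j$ is selected with conditional probability at most $(1+4n/\delta)\exp(-L)=q/(2p)$. A union bound proves the first claim.

For power, Theorem 1(b) and the definition of $v$ give $E(v-\sigma^2)_+\le C_q'\lambda_n$ for a constant $C_q'$ depending only on $q$. Hence $v-\sigma^2\le tC_q'\lambda_n$ with probability at least $1-1/t$.

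Every predictor in run $(j,g)$ has risk at least $\Delta_j$. Iterating Lemma 2 and applying Markov's inequality gives, conditionally on $v$,
$$P\{\Psi^{(j,g)}<2pL\}\le\exp\Big\{pL+\frac{28}9pL-\frac{n\lambda_n}{12}(\Delta_j+\sigma^2-v)\Big\}.$$
If $\Delta_j+\sigma^2-v\ge C\lambda_n$, the right side is at most $\exp\{-(C/12-5)pL\}$. Since $\log(np|\mathcal G|)=O(L)$, a large universal $C$ makes this at most $1/(np|\mathcal G|)$. A union bound over $j$ and $g$ completes the proof, with $C_q=C+C_q'$. ∎
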